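\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Zq}{\mathbb{Z}_q}

\begin{document}
\title{Universal Codes Give Optimal Tests of Serial Independence against Finite-State Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample over an alphabet of $q$ letters is tested for independence or,
more generally, for being Markov of order at most $m$. The alternative is
a rapidly averaging finite-state source with at most $S$ states whose
entropy lies at least $\delta$ below its entropy of order $m$, in $q$-ary
units. We prove that the least sample size at which reliable testing is
possible is $S^{\min\{1,1/(2\delta)\}+o(1)}$. For $\delta<1/16$ it is
$(1+o(1))(q-1)S\log_q S/\delta$. Both values are attained by a single
test based on a universal code. For hidden Markov alternatives the
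exponent is the same if $\delta\ge1/2$ and exceeds one if $\delta<1/2$.
\end{abstract}

\section{Introduction}

Let a sample $x=x_1\ldots x_t$ take values in an alphabet $A$ of $q\ge2$
letters, and let $H_0$ say that its source is Markov of order at most
$m$. The case $m=0$ is serial independence. Ryabko and Astola \cite{RA}
proposed to reject $H_0$ when a universal code compresses $x$ noticeably
below its empirical entropy of order $m$. They proved that this test has
the prescribed level for every $t$ and is consistent against all
stationary ergodic alternatives.

Consistency does not say how long the sample must be, or whether another
test could manage with a much shorter one. One may well suspect that it
could. A good code has to learn the source, while a test only has to
notice a deviation, and in the best known problems testing needs about
the square root of the sample needed for learning \cite{Pa}.

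We study this question for finite-state sources, a standard model of
universal coding. Entropies and logarithms are to base $q$. Suppose that
the alternative has at most $S$ states and that its entropy rate is at
least $\delta$ below its entropy of order $m$. We show that the least
sufficient sample size is
\[
S^{\min\{1,\,1/(2\delta)\}+o(1)}\quad(0<\delta<1),\qquad
(1+o(1))\,\frac{(q-1)S\log S}{\delta}\quad(0<\delta<1/16),
\]
and that one test of the Ryabko--Astola type attains both values. In the
second range, therefore, no test improves on compression by any constant
factor.

Informally, dependence can be exposed in two ways. One is to describe the
source. This costs $(q-1)S\log S$ letters and saves $\delta$ on every
letter of the sample. The other is to point to a repeated word. Take
$H_0$ to be the uniform source. Under the alternative, words of length
$\ell$ recur once $t^2>Sq^{(1-\delta)\ell}$, and a recurrence is
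surprising if $q^\ell>t^2$. Some $\ell$ meets both conditions when
$t>S^{1/(2\delta)}$. Our main task is to prove that there is no better
way. For this we use random automata whose states are not displayed. Near
the sharp threshold their transitions are used many times each, so it is
not enough to show that coincidences are unlikely. We expand the law of
the sample in characters, bound the terms of low degree by a symmetry of
the automaton, and bound the others by an entropy estimate.

For a fixed Markov model, optimal error exponents of compression tests
were obtained in \cite{MGZ}. Sample sizes for testing Markov chains with
many visible states are studied in \cite{DDG,WK}. The closest lower
bounds known to us are those of Gagie \cite{Ga}, who showed that order
$q^{k/2}$ letters are needed against deterministic sources of order $k$,
and of Huang et al.\ \cite{HKKV}, who showed that testing is as hard as
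learning for two hidden states and a large alphabet. Prediction and coding
with many hidden states are treated in \cite{SKLV,HJW}. The factor $q-1$
is familiar from the VC dimension of automata \cite{IT}. Our proofs borrow
the parsing argument of Ziv's inequality \cite{PWZ}, the distinction
between accidental and induced collisions \cite{BPR}, tabulation hashing
\cite{PT}, and the sieve for sums over distinct points \cite{LW,EMM}.

Section II gives the definitions. Section III describes the test and
states the theorem, and Section IV lists what remains open. The proofs
are in the appendix.

\section{Definitions and Preliminaries}

\textbf{2.1 Finite-state sources.}

A \emph{hidden Markov source} $p$ draws each pair $(x_i,s_i)$ of a letter
and a state from a law that depends only on $s_{i-1}$. We assume that the
chain of states is finite, irreducible and stationary, with transition
matrix $P$ and invariant law $\pi$. It is a \emph{finite-state} (or
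unifilar) source if $s_i$ is a function of $(s_{i-1},x_i)$. The
statistician knows neither this function nor the probabilities, and sees
only the letters. Put
\[
h_m(p)=H(x_{m+1}\mid x_1\ldots x_m),\qquad h_\infty(p)=\lim_{k\to\infty} h_k(p).
\]
The \emph{gap} $h_m-h_\infty$ lies in $[0,1]$ and vanishes exactly under
$H_0$.

The gap alone does not bound the sample size. A source that switches very
rarely between two Bernoulli sources has a positive gap, but it looks
like a Bernoulli source for as long as we please. We exclude this by means
of the \emph{averaging time}
\[
\tau=\sup_{s,\,J\ge1}\Big\|\sum_{j=1}^{J}\big(P^j(s,\cdot)-\pi\big)\Big\|_1 .
\]
It is at most a constant times the mixing time, and it is finite for
periodic chains too. We require $\tau\le\log^2S$. Any larger bound of the
form $S^{o(1)}$ leads to the same results, with the same proofs.

Fix $q$, $m$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. Let
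$t^*(S,\delta)$ be the least $t$ for which some test, possibly randomized,
has Type I error at most $\alpha$ under every source in $H_0$, and Type II
error at most $\beta$ under every finite-state source with at most $S$
states, gap at least $\delta$ and $\tau\le\log^2S$. Define
$t^*_{\rm hid}(S,\delta)$ in the same way for hidden Markov sources.
Clearly $t^*\le t^*_{\rm hid}$. Since a test can ignore letters, all
larger sample sizes suffice as well.

\textbf{2.2 Empirical entropy and codes.}

Let $h_m^*(x)$ be the conditional entropy of the last letter given the
first $m$, computed from the frequencies of the words of length $m+1$ in
$x$.

\textbf{Claim 1.} \emph{Let $S\to\infty$ and $t\ge S^c$, with $c>0$ fixed.
Uniformly over hidden Markov sources with $\tau\le\log^2S$ and functions
$|F|\le1$, the sample average of $F(s_i,x_{i+1},\ldots,x_{i+m+1})$ differs
from its mean by $o(1)$ in probability. In particular
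$h_m^*(x)-h_m(p)\to0$ in probability, uniformly.}

We identify a code with a probability distribution $\sigma$ on $A^t$, the
code length being $\log(1/\sigma(x))$. The test of \cite{RA} rejects $H_0$
if
\begin{equation}\label{test}
(t-m)h_m^*(x)-\log\frac1{\sigma(x)}>\log\frac1\alpha .
\end{equation}
By the theorem of \cite{RA}, its Type I error is at most $\alpha$ for
every $\sigma$ and every $t>m$.

\section{The Test and Its Optimality}

Our code has two parts. The first describes the source. Given an
automaton over $A$ with a start state, predict each letter by Laplace's
add-one rule from the letters seen so far in the current state. Let
$\sigma_S$ be the average of these measures over all automata with at
most $S$ states, all of them accessible, taken up to isomorphism.

The second part, $\sigma_{\rm rep}$, points to repeats. Put
$\ell=\lceil\log^2t\rceil$. Choose uniformly one of the empirical
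transition matrices of order $m$ of words of length $t$, with uniform rows
for unseen contexts. There are at most $(t+1)^{q^{m+1}}$ of them. Choose
$k\ge1$ with probability $2^{-k}$, and then $k$ independent uniform
triples $(i,i',r)$ with $1\le i,i'\le t$ and $1\le r\le\ell$. Generate $m$
uniform letters and continue by the chosen matrix, except that for each
triple the $r$ letters starting at $i$ are copied from those starting at
$i'$. No copying is done if some $i'\ge i$, or if the target intervals
overlap or leave the sample.

Let $\Upsilon$ be the test (\ref{test}) with
\[
\sigma=\frac12\,\sigma_{\rm rep}+\frac12\sum_{S\ge1}\frac{\sigma_S}{S(S+1)} .
\]
It depends on neither $S$ nor $\delta$. The mixture contains Laplace's
predictor of every Markov order, so it is universal, as in \cite{Ry}.

\medskip
\textbf{Theorem.} \emph{Fix $\delta\in(0,1)$ and let $S\to\infty$.}

\emph{i) We have $t^*(S,\delta)=S^{\min\{1,\,1/(2\delta)\}+o(1)}$.}

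\emph{ii) If $\delta<1/16$, then}
\[
t^*(S,\delta)=(1+o(1))\,\frac{(q-1)S\log S}{\delta}.
\]
\emph{As an upper bound this holds for every $\delta$.}

\emph{iii) If $\delta\ge1/2$, then
$t^*_{\rm hid}(S,\delta)=S^{1/(2\delta)+o(1)}$. If $\delta<1/2$, then}
\[
S^{(2-\delta)/(1+\delta)-o(1)}\le t^*_{\rm hid}(S,\delta)\le S^{1/(2\delta)+o(1)} .
\]
\emph{All the upper bounds are attained by $\Upsilon$.}

\medskip
\textbf{Comment.} The lower bounds hold even if $H_0$ is reduced to the
uniform Bernoulli source and the test is told $S$ and $\delta$. They
involve no computational assumption. The value $\delta=1/2$ is critical in
two respects. Above it, a sample much shorter than the number of states
suffices. Below it, $(2-\delta)/(1+\delta)>1$, so hidden Markov sources
are polynomially harder to detect than finite-state sources.

\section{Conclusion}

Against finite-state sources, a compression test needs the least possible
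power of $S$ for every gap, and the least possible sample to first order
for every gap below $1/16$. The number $1/16$ comes from our estimates.
We do not know whether part ii) holds for all $\delta<1/2$; by part i) it
fails for $\delta>1/2$. The exact exponent for hidden Markov sources with
$\delta<1/2$ is also open. Finally, the results concern sample size only,
and we give no fast way to compute $\sigma_S$.

\section{Appendix}

\textit{Proof of Claim 1.} Write $F_i$ for the $i$th term and put
$\varphi(s)=\E(F_0\mid s_0=s)$. For $j\ge1$,
\[
{\rm Cov}(F_0,F_{m+1+j})=\E\big[F_0\,(P^j\varphi-\pi\varphi)(s_{m+1})\big].
\]
The partial sums of these covariances are at most $\tau$ in modulus. So
the average has variance $O((m+1+\tau)/t)$. Finally, $h_m^*$ is a fixed
continuous function of finitely many such averages. \hfill$\square$

\medskip
\textit{Proof of the Theorem.} Parts A and B give the upper bounds. Parts
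C and D prepare the lower bounds, which are proved in E, F and G.

\medskip
\textbf{A. The upper bound $(q-1)S\log S/\delta$.}

Explore an accessible automaton in breadth-first order. It is determined
up to isomorphism by its size, by the set of transitions that discover a
new state, and by the targets of the other transitions. So there are at
most $S\,2^{qS}S^{(q-1)S+1}$ automata. Laplace's rule gives a word $w$ at
least $(|w|+1)^{1-q}$ times its probability under any Bernoulli source.
Using the automaton of $p$, started at $s_0$, and the concavity of the
logarithm, we get
\[
\log\frac1{\sigma(x)}\le\sum_{i=1}^t\log\frac1{p(x_i\mid s_{i-1})}
+(q-1)S\log S+O\big(S\log(2+t/S)\big).
\]
The sum differs from $\sum_iH(p(\cdot\mid s_{i-1}))$ by a martingale whose
increments have bounded variance. The terms of the latter sum have mean
$h_\infty$, because $s_0$ and the letters determine all the states. Let
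$t=\lceil(1+\varepsilon)(q-1)S\log S/\delta\rceil$. By Claim 1, the left
side of (\ref{test}) is at least $\delta t-(q-1)S\log S-o(t)\to\infty$,
with probability tending to one uniformly.

\medskip
\textbf{B. The upper bound $S^{1/(2\delta)+o(1)}$.}

Let $p$ be a hidden Markov alternative and $t=\lceil S^\theta\rceil$, where
$\theta>1/(2\delta)$. Choose $\varepsilon\in(0,\delta)$ so that
$\gamma=1-\delta+\varepsilon$ satisfies
$1/\theta+\gamma(2+\varepsilon)<2$. Since $\delta\le h_m\le1$, we have
$\gamma h_m\ge h_\infty+\varepsilon\delta$.

For $u\in A^m$ and $a\in A$ put
$\psi(ua)=\max\{0,-\log(p(a\mid u)+\eta)\}$ if $p(u)\ge\eta$, and
$\psi(ua)=0$ otherwise. By Jensen's inequality its mean $\bar\psi$ is at
least $h_m-\log(1+q\eta)-q^m\eta$. Fix $\eta>0$, independently of $p$, so
that $\gamma\bar\psi\ge h_\infty+\varepsilon\delta/2$. Then $\psi$ is
bounded. For any word $w$, let $\psi(w)$ be the sum of $\psi$ over its
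subwords of length $m+1$. Put $\Lambda=(2+\varepsilon)\log t$, and call $w$
\emph{useful} if
\[
|w|\le\ell,\qquad\psi(w)\ge\Lambda,\qquad\max_sp(w\mid s)\ge q^{-\gamma\Lambda}.
\]
There are at most $\ell Sq^{\gamma\Lambda}\le t^{2-c}$ useful words, for
some $c>0$ and all large $S$.

Suppose that $W=x_1\ldots x_\ell$ has no useful subword. Cut it from the
left into shortest pieces with $\psi\ge\Lambda$. There are at least
$\psi(W)/(\Lambda+O(1))-1$ complete pieces, and each has probability less
than $q^{-\gamma\Lambda}$ from every state. Hence
$-\log p(W)\ge\gamma\psi(W)-o(\ell)$. Taking expectations,
\[
\ell h_\infty+\log S\ge H(W)\ge\gamma\bar\psi\,\ell-o(\ell)
-O(\ell)\Pr(W\text{ has a useful subword}).
\]
The last probability is therefore bounded away from zero.

Let $J=\lceil2\log^2S\rceil$ and $\bar P=J^{-1}\sum_{j=1}^JP^j$. Then
$\|\bar P^{\ell}(s,\cdot)-\pi\|_1\le2^{-\ell}$ for all $s$. Take windows of
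length $\ell$ in the sample, separated by sums of $\ell$ independent
variables uniform on $\{1,\ldots,J\}$. This gives $t^{1-o(1)}$ windows
whose joint law is within $o(1)$ in total variation of that of independent
copies of $W$. Split them into a fixed number $k$ of equal groups, and
record the first useful subword of each window that has one. Among $N$
independent draws from a law on $U$ points, all are different with
probability at most $e^{-N(N-1)/(2U)}$. So, with probability tending to
one, every group contains some useful word twice.

By Claim 1, with probability tending to one the empirical matrix $\hat p$
satisfies $-\log\hat p(a\mid u)\ge\psi(ua)$ for all $u,a$. Copying one of
the $k$ repeats then saves at least $\Lambda$ and costs $(2+o(1))\log t$.
The left side of (\ref{test}) is at least
$(k\varepsilon-q^{m+1}-o(1))\log t$. It tends to infinity if $k$ is large
enough.

\medskip
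\textbf{C. Block sources.}

Identify $A$ with $\Zq$. A \emph{block source} emits independent blocks of
length $L$ and returns to one fixed state after each block. We discard
unreachable states and start at a uniform phase. The source is then
stationary and $\tau\le4L$. Some positions of a block, the \emph{inputs},
hold independent uniform letters. The others, the \emph{outputs}, are
functions of the inputs of that block and of certain tables. The tables
are drawn at random once and define the source.

\textbf{Claim 2.} \emph{Suppose that these sources have at most $S$
states, that $L=o(\log^2S)$, and that the outputs fill at least a fixed
fraction $\delta'>\delta$ of a block. Suppose that the law of $M\ge S^c$
blocks, averaged over the tables, is within $o(1)$ of uniform in total
variation. Then $t^*_{\rm hid}(S,\delta)>(M-1)L$ for large $S$. If the
sources are finite-state, the same holds for $t^*$.}

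\textit{Proof.} A sample of length $t=(M-1)L$ is a window in $M$ blocks, so
its averaged law is within $o(1)$ of uniform. Hence $h_m^*(x)\to1$ in
probability. By Claim 1, $h_m(p)\to1$ in probability over the tables. Since
$h_\infty\le1-\delta'$, the source is an admissible alternative with
probability tending to one. But a test of level $\alpha$ has average power
at most $\alpha+o(1)<1-\beta$. \hfill$\square$

Let $V$ be the list of all inputs and $y$ the vector of all outputs. Let
$\zeta$ be a primitive $q$th root of unity and $\G$ an event determined by
$V$ and the tables. For a set $I$ of blocks put
\[
\phi_\lambda=\E\big(1_{\G}\,\zeta^{\lambda\cdot y}\mid V\big),\qquad
W_I=\sum_\lambda\E|\phi_\lambda|^2,
\]
where $\lambda$ runs over the vectors that are nonzero on each block of $I$
and zero on the others. By Parseval's identity and the Cauchy--Schwarz
inequality, the total variation distance in Claim 2 is at most
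\begin{equation}\label{tv}
\Pr(\G^c)+\Big(\sum_{\emptyset\ne I\subset\{1,\ldots,M\}}W_I\Big)^{1/2}.
\end{equation}
This remains true if $V$ and $\G$ also involve further, unobserved blocks.

\medskip
\textbf{D. Random automata.}

Let $n$ and $D$ be powers of $q$. Let $f_1,\ldots,f_R$ be independent
uniformly random maps $A^{\log n}\times A^{\log D}\to A^{\log n}$. A block
consists of an input $z_0\in A^{\log n}$ and $R$ rounds. Round $i$ begins
with an input $u_i\in A^{\log D}$. The word $z_i=f_i(z_{i-1},u_i)$ is stored
but not emitted. We say that the block \emph{visits the node} $(i,z_i)$ of
layer $i$ by the \emph{arc} $(i,z_{i-1},u_i)$. Outputs occur only in the
rounds $i>R_0=\lceil2\log n/\log D\rceil$. We use at most $n^{1+o(1)}$
blocks. So the event $\G_0$ that their words $z_0u_1\ldots u_{R_0}$ are all
different has probability tending to one.

Fix an integer $d$ with $1\le d\le D/R$, and a set $I$ of $k$ blocks with
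\[
\omega=kR/n\le1 .
\]
Follow the blocks of $I$ one after another, ignoring all other blocks. A
visit to a node that has been visited before is a \emph{repeat} if its arc
has also been used before. Otherwise, and always in layer $0$, it is a
\emph{merge}. A repeat is \emph{light} if at most $d$ arcs have so far been
used out of the node that it leaves. Let $a_0$ and $a_1$ count the merges
in layer $0$ and in the other layers, and put $a=a_0+a_1$. Note that $a_0$
is a function of $V$. Let $\rho$ count the repeats and $\rho_1$ the light
repeats. Put
\[
Z_I=\omega^{-a}\big(D/(dR)\big)^{\rho_1}.
\]

A \emph{link system} assigns to some of the visited nodes in the layers
$i>R_0$ one node of the same layer that was first visited earlier. Its
number of links is denoted by $v$. Its connected components, single nodes
included, are called \emph{clusters}. There are at most $kR$ such nodes,
with at most $k$ possible links each, so
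\begin{equation}\label{links}
\sum_{\text{link systems}}(n\omega)^{-v}\le(1+1/R)^{kR}\le e^k .
\end{equation}

\textbf{Claim 3.} \emph{a) $\E(\omega^{-a_1}\mid V)\le e^k$ and
$\E Z_I\le e^{4k}$.}

\emph{b) If all blocks of $I$ visit a common node, then $a\ge k-1$.}

\emph{c) On $\G_0$, if every block of $I$ shares a cluster with another
block of $I$, then $\Delta=a+a_1+2v-k\ge0$.}

\textit{Proof.} a) Reveal each value of $f_i$ when its arc is first used.
Given $V$ and the previous visits, a visit in a layer $i\ge1$ is a merge
with probability at most $k/n$. This gives the bound $(1+1/R)^{kR}$. If
the inputs too are revealed only when needed, each visit is a merge with
probability at most $k/n$, and a light repeat with probability at most
$d/D$. This gives $(1+2/R)^{k(R+1)}\le e^{4k}$.

b) Form a multigraph on $I$. For each merge, join the merging block to the
first visitor of the node. By induction on the visits, all visitors of a
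node are connected: a block making a repeat shared its previous node with
an earlier visitor. A connected graph on $I$ has at least $k-1$ edges.

c) For each link, add an edge between the first visitors of its two nodes.
Call an edge \emph{proper} unless it comes from layer $0$. Suppose that
two blocks share a node in a layer above $R_0$. On $\G_0$, tracing their
paths back, we find two different arcs into a common node. The one that
was first used later produced a merge. Hence every component of the graph
contains a proper edge, from a merge or from a link. So $k$ is at most the
number $a+v$ of all edges plus the number $a_1+v$ of proper edges.
\hfill$\square$

We will use two consequences of the definition of $\Delta$:
\begin{equation}\label{id}
\Delta\ge0\iff a_1+v\ge\frac{k-a_0}2,\qquad\qquad
\omega^{(k-a_0)/2}=\omega^{k-a-v+\Delta/2}.
\end{equation}

\medskip
\textbf{E. The lower bound in i).}

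Since $t^*$ is nonincreasing in $\delta$, we may assume $\delta\ge1/2$. Let
$0<\theta<1/(2\delta)$. Choose $\kappa>1$ with $\kappa/(1+\kappa)>\delta$ and
$\theta<(\kappa+1)/(2\kappa)$, and an integer $d$ with $(d+1)\theta<d$. Fix a
small $\gamma>0$ and a large constant $R$. Put
$D=q^{\lceil\gamma\log n\rceil}$ and $M=\lfloor n^\theta\rfloor$, and let $K$
be the largest power of $q$ not exceeding $(D/(dR))^\kappa$.

In a round $i>R_0$, the input $u_i$ is followed by the output
$g_i(z_{i-1},u_i)\in A^{\log K}$, where the $g_i$ are further independent
random tables. For large $R$ the outputs fill a fraction close to
$\kappa/(1+\kappa)$ of the block. The source is finite-state and has
$O(nD\log n)$ states, so we can take $n=S^{1/(1+\gamma)-o(1)}$.

Let $\G$ be the event that $\G_0$ holds, that no node has more than $d$
visitors, and that
\[
Z_I\le\binom Mk(e^4\log n)^k\quad\text{for every nonempty $I$, where $k=|I|$.}
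\]
By Claim 3 a), b), the second condition fails with probability
$O(M^{d+1}n^{-d})=o(1)$. By Markov's inequality, the third fails with
probability at most $\sum_{k\ge1}(\log n)^{-k}=o(1)$. On $\G$ all repeats are
light.

The event $\G$ does not depend on the $g_i$. Averaging over them shows that
$\phi_\lambda$ is the probability, given $V$, that $\G$ holds and that
$\lambda$ sums to zero over the users of every arc. For given paths, at
most $K^\rho$ of the vectors in $W_I$ have this property. If one does, then
Claim 3 c) applies with no links. By (\ref{id}) and Claim 3 a),
$\phi_\lambda\le e^k\omega^{(k-a_0)/2}$. We use this for one of the two
factors of $\phi_\lambda^2$ and obtain
\[
W_I\le e^k\omega^k\,\E\big(\omega^{-a}K^\rho;\ \G,\ \Delta\ge0\big).
\]
Here $a\ge k/2$, so
\[
\omega^{-a}K^\rho\le Z_I^\kappa\,\omega^{(\kappa-1)a}\le
Z_I\Big[\binom Mk(e^4\log n)^k\omega^{k/2}\Big]^{\kappa-1}.
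\]
Since $\binom Mk\le(eM/k)^k$ and $\kappa>1$, it follows that
\[
\sum_{|I|=k}W_I\le\big[M^\kappa n^{-(\kappa+1)/2}(\log n)^{O(1)}\big]^k .
\]
The bracket tends to zero, and hence so does (\ref{tv}). Claim 2 gives
$t^*\ge S^{\theta/(1+\gamma)-o(1)}$. Let $\gamma\to0$ and
$\theta\to1/(2\delta)$.

\medskip
\textbf{F. The lower bound in ii).}

\emph{Parameters.} Fix $\delta<\delta'<1/16$ and a small $\varepsilon>0$. Put
\[
g=\lceil\log^{1/3}S\rceil,\quad Q=q^g,\quad K=Q^2,\quad D=Q^5,\quad d=\lceil\log^4S\rceil .
\]
Let $n$ be the largest power of $q$ with $nD\log S\le S$, and put
\[
R=\Big\lfloor\frac{(1-\varepsilon)(q-1)S}{nD}\Big\rfloor,\quad
B=\Big\lfloor\frac{\log n}{2g}\Big\rfloor,\quad
M=\lfloor(1-3\varepsilon)BnD\rfloor,\quad M'=\lfloor(1-2\varepsilon)BnD\rfloor .
\]
Then $R$ is of order $\log S$, while $R_0$ and $B$ are of order
$\log^{2/3}S$. Every fixed power of $\log S$ is $Q^{o(1)}$, and for fixed
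$c>0$ the number $e^{-cB}$ is smaller than every fixed power of $1/Q$.

A \emph{seed} is a word $b=b_1\ldots b_{25}$ of \emph{digits} $b_l\in A^g$.
We fix maps $w_l:A^g\to\Zq^B$ such that $w(b)=\sum_lw_l(b_l)$ has two
properties.

(H1) If $b\ne b'$, then $w(b)$ and $w(b')$ are linearly independent over
$\Zq$.

(H2) The vectors of $\lfloor(1-\varepsilon)B\rfloor$ independent uniform
seeds are linearly dependent with probability at most $Q^{-25+o(1)}$.

To see that such maps exist, draw them at random. Suppose that each of $r$
seeds has, in some position, a digit that the others do not have there.
Then their vectors are independent and uniform. They are linearly
dependent, that is, dependent modulo some prime factor of $q$, with
probability at most $q2^{r-B}$. Two different seeds always satisfy the
supposition. A list of at most $B$ random seeds violates it with
probability at most $B(B/Q)^{25}$. A union bound gives (H1), and Markov's
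inequality gives (H2), each with probability tending to one.

\emph{The source.} Arrange the first $2gB$ letters of $z\in A^{\log n}$ as a
$2g\times B$ matrix $[z]$. In a round $i>R_0$, the input $u_i$ is followed
by an input seed $b$ and then by the output $[z_i]\,w(b)\in\Zq^{2g}$. The
outputs fill a fraction $1/16-o(1)$ of the block. Append unused inputs to
bring its length to $L=\lfloor2g(R-R_0)/\delta'\rfloor=O(\log^{4/3}S)$.

This is a finite-state source. Reading $u_i$ takes $n(D-1)/(q-1)$ states.
In the rest of the round we store only $z_i$, a partial sum of the output,
a part of one digit and the position, which takes $nQ^{3+o(1)}$ states.
The total is $(1+o(1))RnD/(q-1)\le S$. Moreover,
\[
(M-1)L=(1-3\varepsilon)(1-\varepsilon)(1+o(1))\,(q-1)S\log S/\delta' .
\]
As $\varepsilon$ and $\delta'-\delta$ are arbitrarily small, it remains by
Claim 2 to show that (\ref{tv}) tends to zero.

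\emph{The event $\G$.} We run $M'$ blocks and observe the first $M$. Put
$k_0=nQ^{-19.2}$. Call an arc in a layer $i>R_0$ \emph{singular} if the
vectors $w(b)$ of its users in that round are linearly dependent. Let $\G$
be the intersection of $\G_0$ with the following events.

$\G_1$: every arc has at most $\log^2S$ users.

$\G_2$: for every set of $\nu\le k_0$ nodes, at most $2\nu$ arcs of the
automaton both start and end in the set.

$\G_3$: singular arcs are used at most $nQ^{-19.5}$ times in all.

By Chernoff's bound, with probability tending to one no node has more than
$D(1+D^{-1/3})$ incoming arcs. Given such tables, the blocks are
independent, and each uses any given arc with probability at most
$(1+D^{-1/3})^R/(nD)=(1+o(1))/(nD)$. So the number of users of an arc is
binomial with mean at most $(1-2\varepsilon+o(1))B$. This gives
$\Pr(\G_1)\to1$. It also shows that the arc of a given visit has more than
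$(1-\varepsilon)B$ users with probability at most $e^{-cB}$. The seeds are
independent of the paths. By (H2), for such tables the expected number of
uses of singular arcs is at most $M'RQ^{-25+o(1)}=nQ^{-20+o(1)}$. Hence
$\Pr(\G_3)\to1$. Finally,
\[
\Pr(\G_2^c)\le\sum_{1\le\nu\le k_0}\binom{(R+1)n}{\nu}\binom{\nu D}{2\nu}\Big(\frac\nu n\Big)^{2\nu}
\le\sum_{\nu\ge1}\big[O(RD^2k_0/n)\big]^\nu\to0 .
\]

\emph{Large sets $I$.} Fix $V$ and $f_1,\ldots,f_{i-1}$. The values of $f_i$
are independent and uniform. So the outputs of round $i$ in the blocks
that use nonsingular arcs are jointly uniform. Fix a value $y^*$ of all
outputs, and let $X$ be the total number of uses of nonsingular arcs in the
layers above $R_0$. Conditioning round by round gives
$\E(K^X1_{y=y^*}\mid V)\le1$. Hence $\Pr(\G,\,y=y^*\mid V)$ is at most
$K^{nQ^{-19.5}}$ times the uniform probability of $y^*$. By Parseval's
identity,
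\[
\sum_{I\subset\{1,\ldots,M'\}}W_I\le K^{nQ^{-19.5}} .
\]
By symmetry $W_I$ depends only on $|I|$, and
$\binom Mk\le(M/M')^k\binom{M'}k$. Therefore
\begin{equation}\label{large}
\sum_{I\subset\{1,\ldots,M\},\ |I|>k_0}W_I\le(M/M')^{k_0}K^{nQ^{-19.5}}\to0 .
\end{equation}

\emph{Small sets $I$: symmetry.} Let $1\le k=|I|\le k_0$, so that
$\omega\le Q^{-19}$. A vector $\lambda$ in $W_I$ has a part
$\lambda'\in\Zq^{2g}$ for each visit in a layer above $R_0$. Call the visit
\emph{active} if $\lambda'\ne0$. Its contribution to $\zeta^{\lambda\cdot y}$
is the character $z\mapsto\zeta^{\lambda'\cdot[z]w(b)}$, evaluated at the
label $z$ of its node. By (H1) this character is nontrivial if the visit
is active.

Permuting the labels of the nodes of a layer $i\ge1$ changes neither the
law of the tables nor the event $\G$. So in computing $\phi_\lambda$ we may
average, independently in each layer above $R_0$, over distinct labels of
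the $r\le k$ visited nodes. Let $\chi_j$ be the product of the characters
at the $j$th of these nodes. Then
\begin{equation}\label{sieve}
\sum_{z^{1},\ldots,z^{r}\ {\rm distinct}}\ \prod_{j=1}^r\chi_j(z^{j})
=\sum_{\xi\in{\rm Sym}(r)}{\rm sgn}(\xi)\prod_{C\text{ a cycle of }\xi}
\Big(n\cdot1\Big\{\prod_{j\in C}\chi_j\equiv1\Big\}\Big).
\end{equation}
Indeed, the signs of the permutations that fix a tuple sum to one if its
entries are distinct, and to zero otherwise. Permutations correspond
bijectively to link systems on the layer: each node in turn either opens a
cycle or is inserted after an earlier node. Cycles correspond to clusters.
Call $\lambda$ \emph{balanced} if the product of the characters in every
cluster is trivial. We divide (\ref{sieve}) by
$n(n-1)\cdots(n-r+1)\ge n^re^{-k^2/n}$ and multiply over the layers. This
gives
\begin{equation}\label{phi}
|\phi_\lambda|\le e^k\,\E\Big(1_\G\sum_{\text{link systems}}n^{-v}\,1\{\lambda\text{ is balanced}\}\ \Big|\ V\Big).
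\end{equation}
If $\lambda$ is balanced, no active visit is alone in its cluster, so
$\Delta\ge0$ by Claim 3 c). Now (\ref{links}), (\ref{id}) and Claim 3 a)
yield $|\phi_\lambda|\le e^{3k}\omega^{(k-a_0)/2}$. Use this for one factor
of $|\phi_\lambda|^2$ and (\ref{phi}) for the other. Then drop $\G_3$, the
only part of $\G$ that involves the seeds. We obtain
\begin{equation}\label{WI}
W_I\le e^{4k}\omega^k\,\E\Big(\omega^{-a}\sum_{\text{link systems}:\ \Delta\ge0}
(n\omega)^{-v}\,\omega^{\Delta/2}N;\ \G_1\cap\G_2\Big),
\end{equation}
where $N$ is the number of balanced vectors in $W_I$, averaged over the
seeds for fixed paths and links.

\emph{Small sets $I$: counting balanced vectors.} At most $\rho+a+v$ visits
are not the first in their cluster. So at most $2(\rho+a+v)$ visits are not
alone in their cluster, and there are at most $4^{\rho+a+v}$ choices for
the set of active visits. Fix this set, and suppose that it meets $c$
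clusters. In each of them, fix the seeds and the parts $\lambda'$ of all
active visits but one. The parts can be chosen in at most $K^{\rho+a+v}$
ways in all. By (H1), at most one pair of a seed and a nonzero part for the
remaining visit balances the cluster. So this set contributes at most
$K^{\rho+a+v}Q^{-25c}$ to $N$.

Choose one active visit of each block of $I$. At most $c$ of these visits
are first in their cluster, and at most $v$ others are first at their node.
Each remaining one is a merge or a repeat. Tracing its block back along
repeats, we find either a merge in a layer $i\ge1$ or at least $R_0$
repeats. Thus $k\le c+v+a_1+\rho/R_0$. With $k_1=\max\{0,k-a_1-v\}$ we get
\begin{equation}\label{N}
N\le(4K)^{\rho+a+v}\,Q^{-25(k_1-\rho/R_0)} .
\end{equation}

\emph{Small sets $I$: repeats that are not light.} Call a node
\emph{crowded} if the blocks of $I$ use more than $d$ arcs out of it, and
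let $\nu$ be the number of crowded nodes. In each layer $i\ge1$, the number
of used arcs is the number of visited nodes plus the number of merges.
Hence the sum of (used outgoing arcs $-\,1$) over the visited nodes of the
layers below $R$ telescopes to at most $a_1+k-(k-a_0)=a$. It follows that
$\nu\le a/d\le k(R+1)/d\le k_0$.

A repeat that is not light leaves a crowded node. The preceding visit of
the same block is a merge, a light repeat, or a repeat along an arc between
two crowded nodes. On $\G_1\cap\G_2$ there are at most $2\nu\log^2S$ visits
of the last kind. Therefore
\begin{equation}\label{rho}
\rho\le2\rho_1+(1+o(1))\,a .
\end{equation}

\emph{Small sets $I$: summation.} We have $\omega\le Q^{-19}$,
$\Delta\ge\max\{0,a+v-k_1\}$ and $a+v+k_1\ge k$. By (\ref{N}) and
(\ref{rho}), for large $S$,
\[
\log_Q\big(\omega^{\Delta/2}N\big)\le-9.5(a+v-k_1)+4.1(\rho_1+a+v)-25k_1\le4.1\rho_1-5.4k .
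\]
Since $Q^{4.1}\le D/(dR)$, the bounds (\ref{WI}), (\ref{links}) and
Claim 3 a) give $W_I\le e^{9k}\omega^kQ^{-5.4k}$. Also
$\binom Mk\omega^k\le(eMR/n)^k=Q^{(5+o(1))k}$. So the sets with
$1\le|I|\le k_0$ contribute at most $\sum_{k\ge1}Q^{-0.3k}\to0$. Together
with (\ref{large}), this shows that (\ref{tv}) tends to zero and proves
ii).

\medskip
\textbf{G. The lower bound in iii).}

For $\delta\ge1/2$ it follows from i). Let $\delta<1/2$ and
$0<\gamma<(1-2\delta)/(1+\delta)$. Let $r$ be the largest integer with
$q^r\log^2S\le S$, and put $j=\lfloor\gamma r\rfloor$. A block consists of
$z_0$ followed by the words $u_iu_i'y_iz_i$ for $1\le i\le R$. The inputs are
$z_i\in A^r$ and $u_i,u_i'\in A^j$. The outputs are
\[
y_i=g_i(z_{i-1},u_i)+g_i'(u_i',z_i)\in\Zq^{r-j},
\]
with independent random tables $g_i,g_i'$. For a large constant $R$ they
fill a fraction close to $(1-\gamma)/(2+\gamma)>\delta$ of the block.

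A hidden Markov source can produce such blocks while storing only the
position and $r$ letters. It draws $z_0$ and spells it out. In round $i$ it
draws $u_i$, replaces $z_{i-1}$ by $(u_i,c)$ with $c=g_i(z_{i-1},u_i)$, and
spells out $u_i$. It then replaces $u_i$ by a uniform $u_i'$ and spells that
out. Next it draws, letter by letter, a word $c'$ distributed as
$g_i'(u_i',z)$ with $z$ uniform. Each new letter of $c'$ is added to the
corresponding letter of $c$, the sum is emitted, and the letter of $c'$
overwrites that of $c$. Finally the source draws $z_i$ uniformly subject to
$g_i'(u_i',z_i)=c'$, stores it alone and spells it out. This takes
$O(rq^r)\le S$ states.

Take $M=\lfloor q^{r+j}/\log S\rfloor$ blocks. For fixed $i$, the pairs
$((z_{i-1},u_i),(u_i',z_i))$ are $M$ independent uniform edges of a
bipartite multigraph with $q^{r+j}$ vertices on each side. The expected
number of its cycles is at most $\sum_{k\ge1}(M/q^{r+j})^{2k}\to0$. Suppose
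that all $R$ multigraphs are forests. Removing leaves one at a time, we see
that each output contains a table entry that occurs in none of the
remaining outputs. So the outputs are uniform given the inputs. Claim 2
gives $t^*_{\rm hid}\ge S^{1+\gamma-o(1)}$, and $1+\gamma$ can be taken
arbitrarily close to $(2-\delta)/(1+\delta)$. This completes the proof.
\hfill$\square$

\end{document}
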